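# A Short Proof of the Generalization Bound for Gradual Domain Adaptation via Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on one distribution can fail on another. Gradual domain adaptation via gradient flow (GGF; Zhuang et al., 2024) responds by moving labeled source samples toward the target with Langevin steps and fine-tuning along the way. Its generalization bound was proved by summing a stability estimate over the intermediate domains and citing a convergence theorem that rests on the Langevin diffusion. In this paper, we give a short proof that needs neither. We compare each sample only with its final position, and we read a Langevin step as the second-order Taylor polynomial of a Hamiltonian trajectory. The proof uses the same hypotheses as the original proof and no stochastic calculus. It also removes a factor $T$ from the statistical term and lowers the constant $3.3$ to $1$.

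## 1 Introduction

Gradual domain adaptation (GDA) carries a classifier from a labeled source to an unlabeled target through intermediate domains (Kumar et al., 2020; Wang et al., 2022). When none are given, GGF generates $T$ of them, each by $\alpha$ Langevin steps of size $\eta$. Theorem 1 of Zhuang, Zhang and Wei (2024), a paper we call ZZW, states that with probability at least $1-\delta$,

$$
\begin{aligned}
\epsilon_\pi(h_T)\le{}&\epsilon_{\mu_0}(h_0)+\epsilon_{\mu_0}(h_T^\star)+\rho R\left(\eta\alpha TU+2(1-\eta m)^{\alpha T}W_2(\mu_0,\pi)+\frac{3.3M\sqrt{\eta p}}{m}\right)\\
&+\mathcal O\left(\frac{\rho B+\sqrt{\log(1/\delta)}}{\sqrt n}\,T\right).
\end{aligned}\tag{1}
$$

The notation and hypotheses are given in Sections 2 and 4.

The original proof has two costly parts. First, it compares every pair of consecutive domains, which takes auxiliary labeling functions and $2T$ uniform convergence estimates. Second, it imports the Wasserstein bound of Dalalyan & Karagulyan (2019), whose proof couples the algorithm to the stationary solution of a stochastic differential equation.

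We replace these parts with two observations. **(1)** The pairs formed by a sample's first and last positions are i.i.d., so one uniform convergence estimate covers the whole run. **(2)** A Hamiltonian trajectory started at equilibrium has a standard Gaussian velocity at all times, so Taylor's formula bounds the error of a Langevin step. We use no lemma of ZZW and no convergence result for sampling. Beyond calculus, the only inputs are Liouville's theorem and the textbook Rademacher inequalities, stated in Appendix A.

## 2 Preliminaries and Background

### 2.1 Setting and Notation

Let $\mathcal H$ be a class of predictors from $\mathbb R^p$ to $\mathcal Y\subseteq\mathbb R$; Appendix C covers vector outputs. The source distribution $\mu_0$ has a finite second moment, and the target is $\pi\propto e^{-V}$. Their labeling functions are $f_0\in\mathcal H$ and $f=h_T^\star\in\mathcal H$. For a loss $\ell$, the errors are

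$$
\epsilon_{\mu_0}(h)=\mathbb E_{x\sim\mu_0}\ell(h(x),f_0(x)),\qquad \epsilon_\pi(h)=\mathbb E_{x\sim\pi}\ell(h(x),f(x)).
$$

The distance $W_r(\mu,\nu)$ is the infimum of $(\mathbb E\|X-Y\|^r)^{1/r}$ over couplings of $X\sim\mu$ and $Y\sim\nu$, so $W_1\le W_2$. For i.i.d. points $w_i$ and independent uniform signs $\sigma_i$, the Rademacher complexity of a class $\mathcal F$ is $\mathfrak R_n(\mathcal F)=\mathbb E\sup_{\varphi\in\mathcal F}\frac1n\sum_i\sigma_i\varphi(w_i)$. As usual, suprema are assumed measurable.

### 2.2 Langevin Transport

Put $K=\alpha T$ and $G(x)=x-\eta\nabla V(x)$. Langevin Monte Carlo (LMC) is the chain

$$
X_0\sim\mu_0,\qquad X_{k+1}=G(X_k)+\sqrt{2\eta}\,\xi_k,\tag{2}
$$

where the $\xi_k\sim N(0,I_p)$ are independent of each other and of $X_0$. The $t$-th intermediate domain $\mu_t$ is the law of $X_{\alpha t}$.

A run consists of $n$ independent copies of this chain and classifiers $h_0,\dots,h_T\in\mathcal H$ fitted along them. We write $x_i^t$ for sample $i$ after $\alpha t$ steps, and $x_i=x_i^0$, $z_i=x_i^T$ for its endpoints. The bound will depend on the run through the mean displacement and the mean change of prediction:

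$$
\Delta=\frac1n\sum_{i=1}^n\|z_i-x_i\|,\qquad \Gamma=\frac1n\sum_{i=1}^n|h_T(z_i)-h_0(x_i)|.
$$

## 3 Coupling via Hamiltonian Flow

To compare $\mu_T$ with $\pi$, we want an update that stays close to (2) but preserves $\pi$ exactly. Given a position $y$ and a velocity $v$, solve Newton's equation

$$
\ddot q(s)=-\nabla V(q(s)),\qquad q(0)=y,\quad \dot q(0)=v,\tag{3}
$$

and set $\Psi(y,v)=q(\tau)$ with $\tau=\sqrt{2\eta}$. Since $\tau^2/2=\eta$, Taylor's formula reads

$$
\Psi(y,v)=\underbrace{G(y)+\sqrt{2\eta}\,v}_{\text{Langevin step}}-\underbrace{\int_0^\tau(\tau-s)\big(\nabla V(q(s))-\nabla V(y)\big)\,ds}_{\text{remainder}}.\tag{4}
$$

We couple the two updates by using the Langevin noise as the initial velocity.

## 4 Theoretical Analysis

We bound the remainder in Lemma 1, iterate the estimate in Proposition 1, and obtain the generalization bound in Theorem 1. All three are proved in Appendix B. The assumptions are numbered as in ZZW.

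**Assumption 1** *Every function in $\mathcal H$ is $R$-Lipschitz.*

**Assumption 2** *The loss is $\rho$-Lipschitz in each argument.*

**Assumption 3** *$\mathfrak R_n(\mathcal H)\le B/\sqrt n$ for samples from $\mu_0$ and from $\mu_T$.*

**Assumption 4** *$V$ is $m$-strongly convex and $\nabla V$ is $M$-Lipschitz, with $0<m\le M$.*

**Assumption 5** *The velocity that moves the samples is bounded by $U$, so that $\frac1n\sum_i\|x_i^{t+1}-x_i^t\|\le\eta\alpha U$ for all $t<T$.*

This last inequality is the only form in which Assumption 5 is used, both here and in ZZW (last line of their Eq. (29)). Their proof also relies on three conditions that are not listed in their theorem, and we make them explicit.

- **(C1)** The samples follow (2), with $0<\eta\le2/(m+M)$. This is used in their Eq. (32).
- **(C2)** The loss is bounded, is symmetric, and satisfies the triangle inequality. This is used in their Eqs. (28) and (31). We normalize its range to $[0,1]$.
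- **(C3)** Fine-tuning preserves the predictions on transported samples: $h_{t+1}(x_i^{t+1})=h_t(x_i^t)$. This is used in their Eq. (29).

Section 5 shows that (1) can fail if (C1) or (C3) is dropped.

**Lemma 1 (One-Step Error)** *Under Assumption 4, if $Y\sim\pi$ and $\xi\sim N(0,I_p)$ are independent, then $\Psi(Y,\xi)\sim\pi$ and*

$$
\mathbb E\big\|\Psi(Y,\xi)-G(Y)-\sqrt{2\eta}\,\xi\big\|\le\tfrac12M\eta\sqrt{\eta p}.
$$

Because $G$ is a contraction, these errors add up to a geometric series.

**Proposition 1 (Distance to the Target)** *Under Assumption 4 and (C1),*

$$
W_1(\mu_T,\pi)\le(1-\eta m)^{\alpha T}W_1(\mu_0,\pi)+\frac{M\sqrt{\eta p}}{2m}.
$$

One uniform convergence estimate for the pairs $(x_i,z_i)$ now gives the main result.

**Theorem 1 (Generalization Bound for GGF)** *Suppose that Assumptions 1–4, (C1) and (C2) hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $h_0,h_T\in\mathcal H$,*

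$$
\begin{aligned}
\epsilon_\pi(h_T)\le{}&\epsilon_{\mu_0}(h_0)+\epsilon_{\mu_0}(h_T^\star)+\rho\Gamma+\rho R\left(\Delta+2(1-\eta m)^{\alpha T}W_1(\mu_0,\pi)+\frac{M\sqrt{\eta p}}{m}\right)\\
&+\frac{4\rho B+\sqrt{2\log(1/\delta)}}{\sqrt n}.
\end{aligned}\tag{5}
$$

*Under Assumption 5 and (C3) we have $\Delta\le\eta\alpha TU$ and $\Gamma=0$, so (1) holds on the same event.*

**Remark:** Compared with (1), the statistical term has no factor $T$, the constant $3.3$ becomes $1$, and $W_1$ replaces $W_2$. Assumption 5 and (C3) are properties of a realized run; in particular, no fixed $U$ bounds Gaussian increments almost surely. Outside an event of probability $\delta$, every run with these two properties satisfies (1), and every run, with or without them, satisfies (5).

## 5 Two Toy Examples

These examples explain why the conditions are present and are not part of the proof. Take $p=\alpha=T=1$, $V(x)=mx^2/2$, $\eta=1/m$, and let $\mu_0$ be the point mass at $1/4$. Let $\mathcal Y=[0,1]$, $\ell(y,y')=|y-y'|$, and $f_0(x)=f(x)=\min\{\max\{x,0\},1\}$. Let $\mathcal H$ consist of $f$ and one constant $c$. Then $M=m$, we may take $\rho=R=B=1$, and every source label is $1/4$.

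Fix $\delta=1/2$ and a large $n$, and let $m\to\infty$. With probability tending to one, all $n$ noise increments lie in $[-0.05,0.05]$. Also $\epsilon_\pi(c)\to c$. Whenever $\epsilon_{\mu_0}(h_0)=0$, the right side of (1) is $\eta U+3.3/\sqrt m+\mathcal O(n^{-1/2})$.

**Empirical risk minimization does not replace (C3)** Let $c=0.4$ and $h_0=f$. The samples land in $[-0.05,0.05]$, so $\eta U=0.3$ is admissible. On the transported labeled samples, $f$ has loss at least $0.2$ and $c$ has loss $0.15$. The minimizer is therefore $c$, whose target error tends to $0.4>0.3$.

**An arbitrary score does not replace (C1)** Let $h_0=c=1/4$, and replace $\nabla V$ by zero in the update. The samples move only by the noise, so $\eta U=0.05$ is admissible. The classifier $h_1=c$ has zero training loss and satisfies (C3), but its target error tends to $1/4>0.05$. Appendix C gives the additional term that accounts for an inexact drift.

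## 6 Related Work

**Gradual Domain Adaptation (GDA)** Kumar et al. (2020) and Wang et al. (2022) analyze self-training one domain at a time, and ZZW adapt this scheme to generated domains. Later bounds for other flow-based methods also accumulate costs along the path (Chen et al., 2026; Huang et al., 2026). We know of no earlier proof of (1) other than ZZW's. Comparing risks through a coupling is standard in domain adaptation (Courty et al., 2017; Shen et al., 2018). Our elementary estimates on the loss are those behind Lemma 1 and Eqs. (29) and (31) of ZZW. We rederive them and apply them once, from the first domain to the last.

**Langevin Monte Carlo (LMC)** Combining a contraction with a one-step error at stationarity is the strategy of Dalalyan (2017) and Dalalyan & Karagulyan (2019), who use the Langevin diffusion as the reference process. Bounds sharper than Proposition 1 are known. Durmus et al. (2019) use convex analysis on Wasserstein space. Dalalyan & Karagulyan (2026) give a short diffusion coupling proof built on three auxiliary lemmas. Pedrotti & Whalley (2026) obtain a bias linear in $\eta$ through the spectral calculus of the diffusion's generator. These sharper bounds are stated for $\eta\le1/M$. Proposition 1 covers the whole range $\eta\le2/(m+M)$ required for (1), and its proof needs no Brownian motion, entropy functional, or moment bound for $\nabla V$.

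**Hamiltonian Monte Carlo (HMC)** It is classical that LMC is unadjusted HMC with a single leapfrog step (Neal, 2011). Bounding the bias of unadjusted HMC by comparison with the exact flow is also an established method (Bou-Rabee & Schuh, 2020; Gouraud et al., 2022; Durmus & Eberle, 2024). Lemma 1 is the one-step, position-only case of that method, which we do not claim as new. Our contribution is to show that this case and the endpoint argument suffice to prove (1).

## 7 Conclusion

The generalization bound for GGF follows from Taylor's formula along a Hamiltonian trajectory, a geometric series, and one uniform convergence estimate. The argument never examines the classifiers or labeling functions between the first and last domains, and its statistical error does not grow with their number.

## A Mathematical Background

### A.1 Gradient Steps and Hamiltonian Flow

Two standard facts hold under Assumption 4.

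**(F1)** *If $0<\eta\le2/(m+M)$, then $G$ is $(1-\eta m)$-Lipschitz.*

**(F2)** *The flow $\Phi_s:(q(0),\dot q(0))\mapsto(q(s),\dot q(s))$ of (3) exists for all $s$. It preserves Lebesgue measure on $\mathbb R^{2p}$ and the energy $E(q,v)=V(q)+\|v\|^2/2$.*

The flow exists because the field $(q,v)\mapsto(v,-\nabla V(q))$ is Lipschitz, and differentiating shows that $E$ is conserved. If $V$ is $C^2$, the Jacobian of $G$ is symmetric with eigenvalues in $[1-\eta M,1-\eta m]$, which gives (F1) since $\eta M-1\le1-\eta m$. Volume preservation is then Liouville's theorem: the flow of a divergence-free $C^1$ field preserves Lebesgue measure (Arnold, 1989, §16).

If $V$ is not $C^2$, mollify it. This keeps $m$ and $M$, and the gradients converge uniformly. By Grönwall's inequality, so do the flows at times $\pm s$. Both (F1) and the identity $\int\varphi\circ\Phi_s=\int\varphi$, for continuous compactly supported $\varphi$, pass to the limit.

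### A.2 Rademacher Inequalities

We use Theorem 3.3, rescaled to $[-1,1]$, and Lemma 5.7 of Mohri et al. (2018).

**(F3)** *Let $w,w_1,\dots,w_n$ be i.i.d. and let $\mathcal F$ be a class of functions with values in $[-1,1]$. With probability at least $1-\delta$, every $\varphi\in\mathcal F$ satisfies*

$$
\mathbb E\varphi(w)\le\frac1n\sum_i\varphi(w_i)+2\mathfrak R_n(\mathcal F)+\sqrt{\frac{2\log(1/\delta)}n}.
$$

**(F4)** *For fixed points $w_i$ and $\rho$-Lipschitz functions $\psi_i:\mathcal Y\to\mathbb R$,*

$$
\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_i\sigma_i\psi_i(h(w_i))\le\rho\,\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_i\sigma_ih(w_i).
$$

## B Proofs

### B.1 Proof of Lemma 1 (One-Step Error)

*Proof.* Start (3) at $(Y,\xi)$. This pair has density proportional to $e^{-E}$, which the flow preserves by (F2). Hence $q(s)\sim\pi$ and $\dot q(s)\sim N(0,I_p)$ for every $s$. In particular $\Psi(Y,\xi)\sim\pi$, and

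$$
\mathbb E\|q(s)-Y\|\le\int_0^s\mathbb E\|\dot q(r)\|\,dr\le s\sqrt p.
$$

Since $\nabla V$ is $M$-Lipschitz, the remainder in (4) has expected norm at most

$$
M\sqrt p\int_0^\tau(\tau-s)s\,ds=\frac{M\sqrt p\,\tau^3}{6}=\frac{\sqrt2}{3}M\eta\sqrt{\eta p}\le\frac12M\eta\sqrt{\eta p}.\qquad\square
$$

### B.2 Proof of Proposition 1 (Distance to the Target)

*Proof.* Take any coupling $(X_0,Y_0)$ of $\mu_0$ and $\pi$, independent of the noise. Run (2) and set $Y_{k+1}=\Psi(Y_k,\xi_k)$. As $Y_k$ is independent of $\xi_k$, Lemma 1 gives $Y_k\sim\pi$ for all $k$ by induction. By (F1) and Lemma 1,

$$
\begin{aligned}
\mathbb E\|X_{k+1}-Y_{k+1}\|&\le\mathbb E\|G(X_k)-G(Y_k)\|+\mathbb E\|G(Y_k)+\sqrt{2\eta}\,\xi_k-Y_{k+1}\|\\
&\le(1-\eta m)\,\mathbb E\|X_k-Y_k\|+\tfrac12M\eta\sqrt{\eta p}.
\end{aligned}
$$

Here $0<\eta m\le1$. Iterate $K$ times, use $\sum_{j\ge0}(1-\eta m)^j=1/(\eta m)$, and take the infimum over the initial coupling. $\square$

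### B.3 Proof of Theorem 1

*Proof.* For $h\in\mathcal H$, put $g_h(x)=\ell(h(x),f(x))$. Assumptions 1 and 2 give

$$
|g_{h'}(z)-g_h(x)|\le\rho\,|h'(z)-h(x)|+\rho R\,\|z-x\|.\tag{6}
$$

For any $h_0,h_T\in\mathcal H$, split the target error as

$$
\epsilon_\pi(h_T)=\underbrace{\mathbb E_{\mu_0}g_{h_0}}_{\mathrm I}+\underbrace{\mathbb E_{\mu_T}g_{h_T}-\mathbb E_{\mu_0}g_{h_0}}_{\mathrm{II}}+\underbrace{\mathbb E_\pi g_{h_T}-\mathbb E_{\mu_T}g_{h_T}}_{\mathrm{III}}.
$$

For the first term, (C2) gives $\ell(h_0,f)\le\ell(h_0,f_0)+\ell(f,f_0)$ pointwise. Hence

$$
\mathrm I\le\epsilon_{\mu_0}(h_0)+\epsilon_{\mu_0}(h_T^\star).\tag{7}
$$

For the second term, apply (F3) to the i.i.d. pairs $(x_i,z_i)$ and the $[-1,1]$-valued class

$$
\mathcal F=\{(x,z)\mapsto g_{h'}(z)-g_h(x):h,h'\in\mathcal H\}.
$$

The supremum defining $\mathfrak R_n(\mathcal F)$ splits into one over $h'$ and one over $h$. Applying (F4) with $\psi_i=\ell(\cdot,f(z_i))$ and with $\psi_i=-\ell(\cdot,f(x_i))$, followed by Assumption 3, gives $\mathfrak R_n(\mathcal F)\le2\rho B/\sqrt n$. By (6), the sample mean of $g_{h_T}(z_i)-g_{h_0}(x_i)$ is at most $\rho\Gamma+\rho R\Delta$. So with probability at least $1-\delta$, for all $h_0,h_T\in\mathcal H$,

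$$
\mathrm{II}\le\rho\Gamma+\rho R\Delta+\frac{4\rho B+\sqrt{2\log(1/\delta)}}{\sqrt n}.\tag{8}
$$

For the third term, (6) with $h=h'=h_T$ shows that $g_{h_T}$ is $2\rho R$-Lipschitz. Integrating against any coupling of $\mu_T$ and $\pi$ and taking the infimum gives

$$
\mathrm{III}\le2\rho R\,W_1(\mu_T,\pi).\tag{9}
$$

Adding (7)–(9) and using Proposition 1 proves (5).

Finally, (C3) gives $h_T(z_i)=h_0(x_i)$, so $\Gamma=0$. Assumption 5 and the triangle inequality give $\Delta\le\eta\alpha TU$. Since $W_1\le W_2$ and $T\ge1$, inequality (1) follows. $\square$

## C Extensions

**Learned scores and guidance** The implemented GGF update, Eq. (11) of ZZW, uses a learned score and two further drift terms. Write it as (2) plus a vector $e_{i,k}$ at step $k$ of sample $i$, where $e_{i,k}$ may depend on the data in any way. Let $\tilde z_i$ be the resulting endpoint, and let $z_i$ be the endpoint of (2) with the same start and noise. By (F1),

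$$
\|\tilde z_i-z_i\|\le r_i:=\sum_{k=0}^{K-1}(1-\eta m)^{K-1-k}\|e_{i,k}\|.
$$

Insert $g_{h_T}(z_i)\le g_{h_T}(\tilde z_i)+2\rho Rr_i$ in the derivation of (8). Then (5) holds with $\Delta$ and $\Gamma$ computed from the $\tilde z_i$, and with the additional term $\frac{2\rho R}{n}\sum_ir_i$.

**Expected displacement** Inequality (5) also holds with $\Delta$ replaced by $\mathbb E\|X_K-X_0\|$, so Assumption 5 may instead be imposed in expectation. Apply (F3) to the functions $g_{h'}(z)-\ell(h(x),f(z))$. Their complexity is again at most $2\rho B/\sqrt n$, and for $(h,h')=(h_0,h_T)$ the sample mean is at most $\rho\Gamma$. To recover term II, take expectations in

$$
\ell(h_0(X_0),f(X_K))\le g_{h_0}(X_0)+\rho R\|X_K-X_0\|.
$$

**Vector outputs** For $\mathcal Y\subseteq\mathbb R^d$, read $|\cdot|$ as the Euclidean norm and define $\mathfrak R_n(\mathcal H)$ using $\langle\sigma_i,h(w_i)\rangle$, with $\sigma_i$ uniform on $\{\pm1\}^d$. With this change on its right side, (F4) holds with $\sqrt2\rho$ in place of $\rho$ (Maurer, 2016, Corollary 4). The proof is otherwise unchanged, and $4\rho B$ becomes $4\sqrt2\rho B$ in (5).
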